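# On the Running Time of the Coordinate Descent Method with a Random Starting Point in γ-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinate descent method (compass search) is known to minimize, up to an error of order $k\gamma$, any function of $k$ variables lying within $\gamma$ of a smooth, well-conditioned, strongly convex function. We ask how long this takes when the starting point is random, as in the multistart method. The answer has a threshold at $\ln(Lh^2/\gamma)\approx\sqrt k$, where $h$ is the initial step and $L$ is the Lipschitz constant of the gradient. For smaller perturbations, including $\gamma=0$, the number of iterations made with this step is $\exp(k^{1/2+o(1)})$ for the worst objective function. For larger perturbations it is $\exp(k^{1+o(1)})$, as for the worst starting point. The estimates hold with probability tending to one, for every fixed condition number greater than one.

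**Key words.** Coordinate descent method, direct search, multistart, stability under perturbations, smoothed analysis.

## 1. Introduction

We are concerned with the problem
$$F(x)\to\inf_{x\in E_k}\tag{1}$$
in the Euclidean space $E_k$ with coordinate vectors $e_1,\dots,e_k$.

DEFINITION 1.1 (Zavriev [1]). Problem (1) is *γ-convex structured* if $|F-\phi|\le\gamma$ on $E_k$ for some $l$-strongly convex function $\phi$ with $L$-Lipschitz gradient. Such a $\phi$ is a *skeleton* of $F$. □

CD ALGORITHM (CDA). An iteration with step $h$ examines $i=1,\dots,k$ in turn. The current point $x$ is replaced by $x+he_i$ if this strictly decreases $F$, and otherwise by $x-he_i$ if that does. After an iteration with no move, $h$ is multiplied by $\theta\in(0,1)$. The starting point is $x^1$ and the first step is $h_1$.

The iterations with step $h_j=\theta^{j-1}h_1$ form the $j$-th *stage*. Their number is denoted by $K_j$.

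It is proved in [1] that CDA with $h_1>2\sqrt{\gamma/L}$ solves (1), in the limit, with an error of order $k\gamma L/l$. The method needs no tuning of the step, and it is recommended there for use in multistart. The stages are shown to be finite, but their lengths are not estimated. How long are they in the multistart setting, and does a very small $\gamma$ matter?

ASSUMPTION 1.2. *The point $x^1$ is uniformly distributed in a cube $Q$ with edges parallel to the axes and of length $Dh_1$, $D\ge1$.* □

Throughout, $\kappa=L/l>1$ is fixed, $k\ge k_0(\kappa)$, and $\Lambda=\ln\ln k$. The letters $c,C$ denote positive constants which depend only on $\kappa$ and may change from line to line. The minimizer of $\phi$ is $x^*$, and stage $j$ starts at distance $R_jh_j$ from it.

During a stage CDA moves on a lattice, and it can linger only where adjacent lattice points have almost equal values. A random shift of the lattice makes any prescribed tie improbable, so one might expect polynomial stages. We prove instead that, with probability tending to one, the following holds.

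(i) If $\gamma\le e^{-C\sqrt k\Lambda}Lh_1^2$, then $K_1\le CR_1+e^{C\sqrt k\Lambda}$ for every $F$.

(ii) Already for $\gamma=0$ there is an $F$ with $K_1\ge e^{c\sqrt k}$.

(iii) For $\gamma=e^{-c\sqrt k}Lh_1^2$ there is an $F$ with $K_1\ge e^{ck}$. No starting point gives more than $CR_1+e^{Ck\Lambda}$.

In (ii) and (iii), $F$ is infinitely differentiable, $R_1$ is polynomial in $k$ and $D$, and the error stays above $ckLh_1^2$ during the whole stage.

REMARK 1.3. Methods which accept any decrease on a lattice were shown to converge in [2]. The rates in [3] concern only the iterations at which the step is reduced. The polynomial estimates in [4, 5] require a sufficient decrease test or additional hypotheses; see also the survey [6]. Exponentially long descents from a specially chosen point are classical in discrete local search [7, 8].

The results closest to ours come from the smoothed analysis of local Max-Cut. They are the upper estimates [9, 10], whose rank argument we adapt, and the lower estimate $2^{\Omega(\sqrt k)}$ for 3-FLIP on $k$ vertices [11]. In these works, as in [12] for continuous problems, the objective function is random. Here it is fixed, it need not be quadratic, and only the starting point is random. We know of no earlier superpolynomial lower estimate or subexponential upper estimate for CDA in this setting. □

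Section 2 contains the upper estimates, for all stages. In Section 3 we build a skeleton on which CDA itself measures the random shift and compensates for it. Statements (ii) and (iii) are derived in Sections 4 and 5.

## 2. Upper Estimates of the Length of a Stage

Fix a stage with step $h$, where $\gamma\le Lh^2$, starting at distance $Rh$ from $x^*$. After rescaling, $h=L=1$, $l=1/\kappa$ and $\gamma\le1$.

For a set $S$ of $r$ coordinates, let $E_S$ be their span and $\nabla_S$ the corresponding part of the gradient. Put
$$\rho_r=\sqrt r\,(4+\lceil\log_2r\rceil).$$
An $r$-dimensional ball of radius $\rho$ has volume at most $(5\rho/\sqrt r)^r$. Hence such a ball of radius $C\rho_r$ meets at most $e^{Cr\Lambda}$ unit cubes of a translate of $\mathbb Z^r$.

LEMMA 2.1. *Suppose that an iteration starts at $x$, moves only coordinates in $S$, $|S|=r$, and decreases $F$ by $\Delta$. Then*
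$$\|\nabla_S\phi(x)\|\le\Delta+\rho_r-1 .$$
*In particular, if $\Delta\le1$, then $x$ is within $\kappa\rho_r$ of the minimizer of $\phi$ on $x+E_S$.*

*Proof.* Let $S=\{i_0<\dots<i_{r-1}\}$. Let $y^a$ be the point at which $i_a$ is examined and $\Delta_a\ge0$ the resulting decrease of $F$. Since $|\phi(y\pm e_i)-\phi(y)\mp\partial_i\phi(y)|\le1/2$ and $\gamma\le1$, we have, whether or not a move is made,
$$|\partial_{i_a}\phi(y^a)|\le\Delta_a+3.\tag{2}$$
Let $g^p$ be the vector with components $\partial_{i_a}\phi(y^{a(p)})$, where $a(p)=2^p\lfloor a/2^p\rfloor$. Then $\|g^0\|\le\Delta+3\sqrt r$, and $g^p=\nabla_S\phi(x)$ when $2^p\ge r$.

The difference $g^p-g^{p+1}$ is supported on at most $r/2^p$ groups of consecutive indices. On each group it is part of a vector $\nabla\phi(y^{b+2^p})-\nabla\phi(y^b)$, whose squared norm is at most $2^p$. Thus $\|g^p-g^{p+1}\|\le\sqrt r$, and we sum over $p$. The last assertion follows from strong convexity. □

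By (2), the final point $x$ of the stage satisfies, in the original units,
$$\|x-x^*\|\le3\kappa\sqrt k\,h,\qquad F(x)-\inf F\le7\kappa kLh^2 .\tag{3}$$
This is essentially Lemma 4.7 of [1].

LEMMA 2.2. *Let $f=F-\phi(x^*)+1\ge0$. After at most $C(R+1)$ iterations, all points visited satisfy $f\le4\kappa\rho_k^2$ and lie in the ball $\Omega$ of radius $3\kappa\rho_k$ about $x^*$.*

*Proof.* Initially $f\le R^2/2+2$. If an iteration starts with $f\ge4\kappa\rho_k^2$, then $\|\nabla\phi\|^2\ge2(f-2)/\kappa\ge f/\kappa$. Lemma 2.1 gives $\Delta\ge\frac12\sqrt{f/\kappa}$, so $\sqrt f$ decreases by at least $1/(4\sqrt\kappa)$. Finally, $\|x-x^*\|^2\le2\kappa f(x)$. □

No point is visited twice, so counting the lattice points in $\Omega$ gives

COROLLARY 2.3. *If $\gamma\le Lh_j^2$, then $K_j\le CR_j+e^{Ck\Lambda}$ for every starting point.* □

Let $r$ be an integer with $\sqrt k\le r\le k$, and let $\eta=e^{-C_1r\Lambda}$. Call the lattice $s+\mathbb Z^k$ *$r$-singular* if there are a set $S$ of $r$ coordinates and lattice points $u^i\in\Omega$, $i\in S$, such that
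$$u^i-u^{i'}\in E_S,\qquad\|u^i-u^{i'}\|\le3\kappa\rho_r,\qquad|\phi(u^i+e_i)-\phi(u^i)|\le3\eta$$
for all $i,i'\in S$.

LEMMA 2.4. *If $C_1=C_1(\kappa)$ is large enough, the shifts $s\in[0,1)^k$ of $r$-singular lattices form a set of measure at most $e^{-2r^2}$.*

*Proof.* The vectors $a_i=\nabla_S\phi(u^i+e_i)-\nabla_S\phi(u^i)$ satisfy $\|a_i\|\le1$ and $\langle a_i,e_i\rangle\ge1/\kappa$. Put $q=\lfloor r/(4\kappa^2)\rfloor$. If $V\subset E_S$ is a subspace of dimension less than $q$, with orthogonal projection $\Pi$, then
$$\frac r\kappa\le\sum_{i\in S}\bigl(\|\Pi e_i\|+\operatorname{dist}(a_i,V)\bigr)\le\sqrt{rq}+r\max_i\operatorname{dist}(a_i,V).$$
So we can choose $q$ of the vectors successively, each at distance at least $1/(2\kappa)$ from the span of the preceding ones. Let $S'$ be the set of their indices.

By the Cauchy–Binet formula, the matrix with these rows has a $q\times q$ submatrix, with column set $J$, whose determinant is at least $(2\kappa)^{-q}2^{-r/2}$ in absolute value. Its squared singular values sum to at most $q$, so the product of its $q-1$ largest singular values is less than $2$. Its least singular value is therefore at least
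$$\sigma=(2\kappa)^{-q}2^{-r/2-1}\ge e^{-Cr}.$$

Let $u$ be the first of the points $u^i$, $i\in S'$. Fix $S,S',J$ and the integer vectors $u^i-u$, $i\in S'$. There are at most $8^ke^{Cqr\Lambda}$ choices. The map
$$G(u)=\bigl(\phi(u^i+e_i)-\phi(u^i)\bigr)_{i\in S'}$$
has a $2\sqrt q$-Lipschitz Jacobian. Let $U$ be the set of $u\in\Omega$ at which $\|G\|_\infty\le3\eta$ and the columns $J$ of the Jacobian have least singular value at least $\sigma$.

If two points of $U$ differ by a vector in $E_J$ of length $t$, then $\sigma t-\sqrt q\,t^2\le6\eta\sqrt q$. Hence $t\le\sigma/(2\sqrt q)$ implies $t\le12\eta\sqrt q/\sigma$. Divide a unit cube of $E_J$ into $\lceil2q/\sigma\rceil^q$ equal cubes and apply Fubini's theorem. The measure of $U$ in any unit cube of $E_k$ is then at most
$$\bigl(\lceil2q/\sigma\rceil\cdot12\eta\sqrt q/\sigma\bigr)^q\le(e^{Cr}\eta)^q.$$
Summing over the cubes meeting $\Omega$ and over all choices gives $e^{Ck\Lambda}(e^{Cr\Lambda}\eta)^q$. Since $k\le r^2$ and $q\ge cr$, this is at most $e^{-2r^2}$ for large $C_1$. □

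THEOREM 2.5. *Let Assumption 1.2 hold. Put $k_j=k$ if $1/\theta$ is an integer and $k_j=jk$ otherwise. If $\gamma\le e^{-C\sqrt{k_j}\Lambda}Lh_j^2$, then*
$$K_j\le CR_j+e^{C\sqrt{k_j}\Lambda}$$
*outside a set of starting points of probability at most $e^{-k}$. This set does not depend on the perturbation $F-\phi$.*

*Proof.* Normalize stage $j$ as above. Suppose that its lattice is not $r$-singular and that $\gamma\le\eta$. After the initial iterations of Lemma 2.2, at most $4\kappa\rho_k^2/\eta$ iterations decrease $F$ by more than $\eta$. They divide the others into runs of consecutive iterations. Every move within a run changes $\phi$ by at most $3\eta$.

Suppose that at least $r$ different coordinates move during a run, and let $S$ consist of the first $r$ to do so. Until all of them have moved, the trajectory stays in one plane parallel to $E_S$. By Lemma 2.1, the iterations of the run completed before that moment start within $\kappa\rho_r$ of the minimizer on this plane. Each point of this part of the trajectory is within $2\sqrt r$ of such a starting point or, if there is none, within $\sqrt r$ of the start of the run. So this part has diameter at most $2\kappa\rho_r+4\sqrt r\le3\kappa\rho_r$. Then the lattice is $r$-singular, a contradiction.

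Hence fewer than $r$ coordinates move in each run. By Lemma 2.1, its iterations start at distinct lattice points of an $r$-dimensional ball of radius $\kappa\rho_r$. Each run therefore has length at most $e^{Cr\Lambda}$, and
$$K_j\le CR_j+e^{Cr\Lambda}.$$

If $j=1$ or $1/\theta$ is an integer, the lattice of stage $j$ is $x^1+h_j\mathbb Z^k$. Its normalized shift has density at most $2^k$, and we apply Lemma 2.4 with $r=\lceil\sqrt k\rceil$.

In the general case, call a lattice of step $h_j$ bad if it is $r$-singular. For $i=j,\dots,2$, call a lattice of step $h_{i-1}$ bad if it meets a bad lattice of step $h_i$ within $3\kappa\sqrt k\,h_{i-1}$ of $x^*$. Let $\mu_i$ be the proportion of bad lattices of step $h_i$. The possible meeting points form a set of volume at most $\mu_i(Ch_{i-1})^k$, so $\mu_{i-1}\le C^k\mu_i$. By (3), the lattice of stage $j$ can be bad only if that of stage 1 is. This has probability at most $C^{jk}e^{-2r^2}$. Take $r=\lceil C\sqrt{jk}\rceil$, and use Corollary 2.3 instead if this exceeds $k$. □

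By (3), $R_j\le3\kappa\sqrt k/\theta$ for $j\ge2$. So for the usual choice $\theta=1/2$, each stage after the first takes at most $e^{C\sqrt k\Lambda}$ iterations with high probability, as long as $Lh_j^2\ge e^{C\sqrt k\Lambda}\gamma$.

## 3. A Skeleton which Compensates for the Shift of the Lattice

For the lower estimates let $h_1=1$. We look for a skeleton $\phi=\phi_0+\psi$, where
$$\phi_0(x)=\tfrac12\sum_i(x_i-\tfrac12)^2,\qquad\|\nabla^2\psi\|\le\frac{\kappa-1}{\kappa+1},\qquad|\partial_i\psi|\le\frac1{20}.\tag{4}$$
The general case follows by passing to $\frac12(L+l)h_1^2\,\phi((x-\bar x)/h_1)$. In particular, we may place $Q$ where we wish.

The *cost* of a move is the change it causes in the function under consideration. The move $x_i\to x_i+1$ has cost $x_i$ in $\phi_0$. We shall have $|F-\phi|\le1/80$, so a move changes $F-\phi_0$ by less than $1/10$. Therefore a coordinate outside
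$$I=[-1/10,\,11/10]$$
makes a step towards $I$ at every iteration of the first stage, and a coordinate in $I$ stays there.

The *shift* of a coordinate is its residue $s\in[-1/2,1/2)$ modulo 1. The shifts are independent, with densities between $1/2$ and $2$.

Fix a nondecreasing $C^\infty$ function $d$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. A coordinate with $|s|<1/10$ has two positions in $I$, namely $s$ and $s+1$. We call the value of $d$ there its *digit*. Raising the digit costs $s$ in $\phi_0$. A pair of such coordinates is *pure* if its digits agree and *mixed* otherwise. The function
$$X(y,z)=d(y)+d(z)-2d(y)d(z)$$
is $0$ on pure pairs and $1$ on mixed pairs.

We need a smooth way to select the pairs with small shifts. For $0<\tau<1/10$, fix a smooth 1-periodic function $\nu$ with values in $[0,1]$, equal to $1$ within $\tau/2$ of $\mathbb Z$ and to $0$ at distance at least $\tau$ from $\mathbb Z$. For disjoint pairs $(y_j,z_j)$, $j=1,\dots,n$, define the stick-breaking weights
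$$\lambda_j=\tfrac18\nu(y_j)^2\nu(z_j)^2,\qquad P_j=\prod_{i<j}(1-\lambda_i),\qquad p_j=\lambda_jP_j .$$
They are constant on each lattice, and
$$P_{j+1}=P_j-p_j\ge p_j.\tag{5}$$
A pair is *live* if $\lambda_j>0$. Its shifts are then less than $\tau$ in absolute value. The events $\lambda_j=1/8$ are independent and have probability at least $\tau^2/4$. By Chernoff's inequality,
$$P_{n+1}\le e^{-c(\tau)n}\quad\text{with probability at least }1-e^{-c(\tau)n}.\tag{6}$$

Call a family of smooth functions *tame* if their values and the norms of their gradients and Hessians have a common bound independent of $k$.

LEMMA 3.1. *If the functions $a_j$ form a tame family, then $\sum_jp_ja_j$ is tame, with a bound depending only on $\tau$ and on the bound for the $a_j$.*

*Proof.* Differentiate along a unit vector whose component in the $j$-th pair has norm $\xi_j$. We have $|\lambda_j'|\le C\xi_j\sqrt{\lambda_j}$ and $|\lambda_j''|\le C\xi_j^2$. Thus $\lambda_ja_j$ and its first two derivatives are bounded by $C(\lambda_j+\xi_j^2)$.

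Put $\mu_j=\sum_{i<j}\lambda_i$. Then $P_j\le e^{-\mu_j}$, $|(\ln P_j)'|\le C\sqrt{\mu_j}$ and $|(\ln P_j)''|\le C$. Thus $P_j$ and its first two derivatives are bounded by $Ce^{-\mu_j/2}$. It remains to note that
$$\sum_j(\lambda_j+\xi_j^2)e^{-\mu_j/2}\le e^{1/16}\int_0^\infty e^{-\mu/2}d\mu+1.\qquad\square$$

The construction imitates a successive-approximation analog-to-digital converter. One coordinate $t$ is a *clock*: it starts far to the left of $I$ and so increases by one at each iteration. There are $m$ *blocks*, each consisting of a coordinate $u$, the *comparator*, and $n$ pairs $(y_j,z_j)$, the *cells*. The cells in turn record the digit of $u$ and push $u$ closer to a tie.

Put $T=t/k$ and $T_j=T+3(n+2-j)$. Let $\psi_1$ be the sum over the blocks of
$$\varepsilon\sum_{j=1}^n\Bigl[X(y_j,z_j)+2\bigl(1-d(T_j-1)\bigr)\bigl(1-2d(T_j)d(u)\bigr)d(y_j)\Bigr]+w\,d(u)\sum_{j=1}^np_j\,d(T_j-2)\bigl(2d(y_j)-1\bigr).\tag{7}$$
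With $u_1,\dots,u_m$ denoting the comparators, let
$$\psi_2=\zeta\,d(T+3)\bigl(1-d(2^m(t+2))\bigr)\sum_{i=1}^md(u_i),\qquad\zeta=2^{-3m}.$$
This term resets the comparators and releases them when the clock passes $-2$.

We now choose the constants. For fixed $t$, different blocks involve different variables. So do the brackets in (7), because the $j$-th involves $u$ only when $1/4<T_j<7/4$. There are at most $k$ brackets and blocks in all, and each differentiation in $t$ gives a factor $1/k$. By Lemma 3.1, both $\|\nabla^2\psi_1\|$ and $|\partial_i\psi_1|$ are at most $C_0\varepsilon+C(\tau)w$, with $C_0$ absolute. Choose $\varepsilon\le1/10$, then $\tau=\varepsilon/4$, then $w\le\tau$, so that $\psi_1$ uses at most a third of each bound in (4).

Take $n=\lceil Cm\rceil$ so that $e^{-c(\tau)n}\le2^{-5m}$ in (6). Let $m$ be the largest integer with $m(2n+1)+1\le k/2$. Both $m$ and $n$ are then of order $\sqrt k$. The first two derivatives of $\psi_2$ are $O(m2^{-m})$, which is negligible.

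Finally, put
$$Q=[-t_0-D,-t_0]\times[0,D]^{k-1},\qquad t_0=D+3k(n+2),$$
where the first factor belongs to the clock. All other coordinates enter $I$ while $T_1\le-3$, and $R_1\le C(D\sqrt k+k^{3/2})$.

ASSUMPTION 3.2. *The function $\psi=\psi_1+\psi_2+\psi_3$ satisfies (4). The term $\psi_3$ does not depend on the cells, and for $T\le-7/4$ it does not depend on the comparators. Further, $|F-\phi|\le\varepsilon/8$, and $F=\phi$ for $t\le-2$.* □

Call the lattice $x^1+\mathbb Z^k$ *regular* if $P_{n+1}\le2^{-5m}$ in every block and the clock has no position in $(-2,-2+2^{-m})$. This has probability at least $1-e^{-c\sqrt k}$. On a regular lattice, the factor $1-d(2^m(t+2))$ is $1$ for $t\le-2$ and $0$ for $t>-2$.

LEMMA 3.3. *Let Assumption 3.2 hold, let the lattice be regular, and let $u$ be a comparator with shift $|s|\le w$.*

(1) *Once $T\ge-3$, the live cells of its block are pure and do not move again during the stage. Raising $u$ then has cost $\tilde s$ in $\phi_0+\psi_1$, where $|\tilde s|\le2^{-5m}$.*

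(2) *The digit of $u$ is $0$ when $T$ passes $-7/4$.*

*Proof.* For a move of a live cell, $\phi_0$ and the second sum in (7) together contribute less than $\tau+w/4<\varepsilon/2$ in absolute value. Write the $j$-th bracket as $X(y_j,z_j)+f_jd(y_j)$. A live cell then obeys the following rules.

- If $f_j=2$, it reaches $00$ within two iterations. If $f_j=-2$, it reaches $11$ within two iterations.
- It stays at $00$ while $f_j\ge0$, and at $11$ while $f_j\le0$. The margin exceeds $\varepsilon/2$, so the perturbation $F-\phi$ does not affect this.

For $T_j\le1/4$ we have $f_j=2$, and for $T_j\ge7/4$ we have $f_j=0$. Note also that $T$ needs about $k/2$ iterations to cross an interval of length $1/2$.

We argue by induction on $j$. Suppose that the live cells preceding the $j$-th have taken their final pure states, and that
$$s_j=s+w\sum_{i<j}p_i\bigl(2d(y_i)-1\bigr)\quad\text{satisfies}\quad|s_j|\le wP_j .$$
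This holds for $j=1$. If cell $j$ is not live, then $p_j=0$ and there is nothing to prove. Let it be live.

While $|T_j|\le1/4$, the cell is at $00$ and raising $u$ costs exactly $s_j$. So $u$ settles at a digit $b$ with $(2b-1)s_j\le0$. While $1/4\le T_j\le9/4$, raising $u$ costs
$$s_j-4\varepsilon\bigl(1-d(T_j-1)\bigr)d(T_j)d(y_j).$$
If $b=0$, then $f_j\ge0$ and neither $u$ nor the cell moves. If $b=1$, the displayed cost is nonpositive, so $u$ stays at $1$. Then $f_j=-2$ for $3/4\le T_j\le5/4$, and $f_j\le0$ afterwards.

In both cases the cell is at $bb$ from $T_j=7/4$ on. Thus $s_{j+1}=s_j+wp_j(2b-1)$, and by (5)
$$|s_{j+1}|\le\max\{|s_j|-wp_j,\ wp_j\}\le wP_{j+1}.$$
This proves (1) with $\tilde s=s_{n+1}$. For $-9/4\le T\le-7/4$, raising $u$ costs $\tilde s+\zeta>0$, which proves (2). □

REMARK 3.4. The lattice meets the ball of radius $c\sqrt k$ about $x^*$ with probability at most $(10c)^k$. Hence, with probability at least $1-e^{-k}$, all its points satisfy $F-\inf F\ge ck$. In the original units, the error stays above $ckLh_1^2$ throughout the first stage. □

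## 4. Lower Estimate for Unperturbed Problems

A path in $\{0,1\}^p$ is *induced* if its vertices are distinct and only consecutive ones are adjacent. The following construction is standard [7].

LEMMA 4.1. *For $p\ge2$, the cube $\{0,1\}^p$ contains an induced path which starts at $0$ and has at least $2^{\lfloor p/2\rfloor}$ edges.*

*Proof.* An induced path $a^0,\dots,a^N$ in dimension $p$ gives the induced path
$$(a^0,00),\dots,(a^N,00),\ (a^N,01),\ (a^N,11),\dots,(a^0,11)$$
in dimension $p+2$, with $2N+2$ edges. Start from a single vertex in dimension $0$ or $1$. □

THEOREM 4.2. *Let $l<L$, $h_1$ and $Q$ be given, and let Assumption 1.2 hold. There is an $l$-strongly convex $F\in C^\infty$ with $L$-Lipschitz gradient such that, with probability at least $1-e^{-c\sqrt k}$,*
$$K_1\ge e^{c\sqrt k}$$
*and $F-\inf F\ge ckLh_1^2$ throughout the first stage. Moreover, $R_1\le C(D\sqrt k+k^{3/2})$.*

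*Proof.* For each set $J$ of comparators, take the path $a^0=0,\dots,a^N$ in $\{0,1\}^J$ constructed in Lemma 4.1. Put $V_J(a^i)=1-(i+1)2^{-m}$ and $V_J=1$ at the other vertices. Extend $V_J$ multilinearly to $[0,1]^J$.

Let $\chi$ be a smooth 1-periodic function with values in $[0,1]$, equal to $1$ within $w-2^{-m}$ of $\mathbb Z$ and to $0$ at distance at least $w$ from $\mathbb Z$, with $|\chi'|\le C2^m$ and $|\chi''|\le C4^m$. Set
$$\psi_3=\frac\zeta2\,d(T+2)\sum_JV_J\bigl((d(u_i))_{i\in J}\bigr)\prod_{i\in J}\chi(u_i)\prod_{i\notin J}\bigl(1-\chi(u_i)\bigr),\qquad F=\phi .$$
The sum takes values in $[0,1]$ and is affine in each of the $2m$ quantities $d(u_i),\chi(u_i)\in[0,1]$. So the first two derivatives of $\psi_3$ are $O(m^22^{-m})$, and Assumption 3.2 holds.

With probability at least $1-e^{-cm}$, the lattice is regular, every $\chi(u_i)$ is $0$ or $1$, and $J=\{i:\chi(u_i)=1\}$ has at least $wm/2$ elements. The sum then reduces to $V_J$.

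By Lemma 3.3, the digits in $J$ are all $0$ when $T$ passes $-7/4$. They remain so while $t\le-2$, because raising one costs at least $\zeta/2-2^{-5m}>0$.

For $t>-2$, the cost of changing a digit in $J$ is within $2^{-5m}$ of $\zeta/2$ times the change of $V_J$. At $a^i$, the move to $a^{i+1}$ lowers $V_J$ by $2^{-m}$, and every other move raises it by at least $2^{-m}$. Since $\zeta2^{-m-1}>2^{-5m}$, CDA follows the whole path. It covers at least one and at most $k$ edges per iteration, so $K_1\ge2^{\lfloor wm/4\rfloor}/k$. Remark 3.4 completes the proof. □

## 5. Lower Estimate for γ-Convex Problems

Only about $\sqrt k$ coordinates can be kept near a tie by the construction of Section 3. We now use them to create a temporary tie for any one of $ck$ further pairs of coordinates. This gives an exponentially long path on which the skeleton is almost constant. A very small perturbation then suffices to drive CDA along it.

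Choose $r$ with $k/8<2^r\le k/4$. From the unused coordinates form *memory pairs* $(v_i,v_i')$, indexed by $i\in\{0,1\}^r$.

Group the comparators into pairs $(u_j,u_j')$. From these form $r$ *address registers* of $\lfloor m/(4r)\rfloor$ pairs each, and four *balance registers* of $\lfloor m/16\rfloor$ pairs each. The balance registers are indexed by $\omega\in\{00,01,10,11\}$. Give each register its own weights $p_j$, defined with $w$ in place of $\tau$. Lemma 3.3 then applies to all comparators in live pairs. The values of the registers are
$$A_b=\sum_jp_jd(u_j)\quad(b=1,\dots,r),\qquad B_\omega=\sum_jp_j\bigl[X(u_j,u_j')-d(u_j)d(u_j')\bigr],$$
each sum running over its own register. The last bracket is $0$ at $00$, $-1$ at $11$, and $1$ at a mixed pair.

Let $\beta$ be a radial function with a fixed smooth profile and values in $[0,1]$, equal to $1$ on the ball of radius $1/4$ and to $0$ outside the ball of radius $2/5$. Let $\chi_\omega(v,v')$ be the product of two factors $d$ or $1-d$ which indicates that a pair has digits $\omega$. With $A=(A_1,\dots,A_r)$, put
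$$\alpha_\omega=\sum_i\beta(A-i)\chi_\omega(v_i,v_i')\quad(\omega\ne00),\qquad\alpha_{00}=1-\sum_{\omega\ne00}\alpha_\omega,$$
$$\psi_3=\frac\delta4\sum_i\Bigl[X(v_i,v_i')+2\bigl(1-d(T+3)\bigr)d(v_i)\Bigr]+\delta\,d(T+2)\sum_\omega\alpha_\omega B_\omega.\tag{8}$$
The functions $\beta(\cdot-i)$ have disjoint supports, so the $\alpha_\omega$ are nonnegative and sum to one. In words, the address selects a memory pair, and the digits of that pair select the balance register which enters $\phi$.

By Lemma 3.1, $A_b$ and $B_\omega$ are tame. The $A_b$ depend on disjoint sets of variables, so $\|A'\|,\|A''\|\le C$ along any unit vector. Hence the $\alpha_\omega$ are tame. The first sum in (8) is estimated like the brackets in (7). Thus (4) holds for a small constant $\delta\in(0,1)$.

Put $\sigma=\delta/100$. Call a memory pair *positive* if both its shifts lie in $[\sigma,2\sigma]$, and *negative* if both lie in $[-2\sigma,-\sigma]$. Let $M=\lfloor ck\rfloor$ and $\eta=e^{-c\sqrt k}$, with $c$ so small that $m2^{-5m}\le\eta/2$. Call a regular lattice *good* if:

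- the remainder $1-\sum p_j$ is at most $\eta/2$ in each balance register;
- the remainder is at most $1/(8\sqrt r)$ in each address register;
- there are at least $M$ positive and $2M$ negative pairs.

For small $c$, (6) and Chernoff's inequality show that the lattice is good with probability at least $1-e^{-c\sqrt k/\ln k}$.

Fix a good lattice, and choose its first $M$ positive and first $2M$ negative pairs. Their coordinates, together with the comparators in the live pairs of the registers, are called *active*. Write a point as $(a,y)$, where $a$ lists the active digits and $y$ the remaining coordinates.

Call $y$ *ready* if $-2<t\le11/10$, its other coordinates lie in $I$, and the block of each active comparator has pure live cells with $|\tilde s|\le2^{-5m}$. For ready $y$,
$$|\phi(a,y)-\phi(0,y)-H(a,y)|\le\eta/2,\qquad H=G+\delta\sum_\omega\alpha_\omega B_\omega .\tag{9}$$
Here $G$ is the sum of $s\,d(v)+s'd(v')+\frac\delta4X(v,v')$ over the chosen memory pairs, and $s,s'$ are the shifts of the pair.

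Call $a$ *level* if, for every ready $y$, we have $0\le H(a,y)\le\eta/2$, and $H(a',y)\ge0$ for all $a'$ adjacent to $a$.

LEMMA 5.1. *On a good lattice there is an induced path $a^0=0,\dots,a^N$ of level states with $N\ge2^{\lfloor M/2\rfloor}$.*

*Proof.* *Step 1: a sequence of memory states.* A *switch* turns a chosen pair on (from $00$ to $11$) or off. It changes $G$ by an amount between $2\sigma$ and $4\sigma$ in absolute value. We switch the positive pairs so that they trace the path of Lemma 4.1 in $\{0,1\}^M$, and use the negative pairs to keep $0\le G\le12\sigma$.

After turning a positive pair on, turn negative pairs on for as long as $G>8\sigma$. There are enough of them, since $G\le0$ when all are on. Before turning a positive pair off, turn negative pairs off for as long as the intended switch would make $G$ negative. This also terminates, since $G\ge0$ whenever all negative pairs are off. Each of these two procedures starts and ends with $G\le8\sigma$.

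*Step 2: tuning a register.* A balance register is *tuned to* $g\in[0,\delta]$ if its live pairs are pure and $0\le g+\delta B_\omega\le\eta/2$. Such a state exists for every $g$. Indeed, go through the live pairs in order, and turn a pair on if the total weight turned on then remains at most $g/\delta$. By (5), the deficit after the $j$-th pair lies in $[0,P_{j+1}]$.

To retune from $g$ to $g'$ one digit at a time, first turn off the pairs which must be turned off, and then turn on those which must be turned on. In the first phase $B_\omega$ is at least its initial value, and in the second at least its final value. So throughout,
$$\delta B_\omega\ge-\max\{g,g'\}.\tag{10}$$

*Step 3: performing a switch.* Suppose that all chosen pairs are pure and all four balance registers are tuned to the current value $g$ of $G$. This is so at $a=0$. Let pair $i$ be due to pass from $\omega$ to $\omega'$. Let $g',g_{10},g_{01}$ be the values of $G$ with this pair at $\omega'$, $10$, $01$. A mixed state exceeds either pure state by $\delta/4$, up to an error of $2\sigma$, so
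$$\max\{g,g'\}\le g_{10},\,g_{01}\le\delta.\tag{11}$$
Change one digit at a time as follows.

(a) In each address register $b$, give the first comparator of every live pair the digit $i_b$.

(b) Retune $B_{10}$ to $g_{10}$ and $B_{\omega'}$ to $g'$.

(c) Move pair $i$ from $\omega$ through $10$ to $\omega'$.

(d) Retune $B_\omega$, $B_{10}$ and $B_{01}$ to $g'$.

At the end all four registers are tuned to $g'$. We check that every state passed is level.

During (a), all four registers are tuned to $G$, so $0\le H\le\eta/2$ whatever the weights $\alpha$ are. A change of an address digit affects only these weights. A change of a balance digit increases the value of that register. A change of a memory digit increases $G$ and otherwise affects only the weights. In each case $H\ge0$ at the adjacent state.

During (b)–(d), $\|A-i\|\le1/8$, and $\|A-i\|\le1/4$ at all adjacent states because $p_j\le1/8$. At all these states $H=G+\delta B_{\omega^*}$, where $\omega^*$ denotes the digits of pair $i$. At each state passed, $B_{\omega^*}$ is tuned to the current $G$, so $0\le H\le\eta/2$.

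A change of an address digit, a balance digit, or a digit of another memory pair does not decrease $H$. A change in pair $i$ is of one of two kinds. It may lead from $10$ to $\omega$ or $\omega'$, which happens only in (c), when both corresponding registers are correctly tuned. Or it may lead to a mixed state $\mu$, and then $g_\mu+\delta B_\mu\ge0$ by (10) and (11). So $H\ge0$ at all adjacent states.

*Step 4: an induced path.* Perform all the switches of Step 1 in this way. Within the set of states passed, take a shortest path from the first state to the last. It is induced. The second digits of the positive pairs always form a vertex of the path of Lemma 4.1. Since that path is induced, a change of one digit moves this vertex by at most one place along it. Hence $N\ge2^{\lfloor M/2\rfloor}$. □

THEOREM 5.2. *Let $l<L$, $h_1$ and $Q$ be given, and let Assumption 1.2 hold. There is a γ-convex structured problem (1), with $F\in C^\infty$ and $\gamma=e^{-c\sqrt k}Lh_1^2$, such that with probability at least $1-e^{-c\sqrt k/\ln k}$*
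$$K_1\ge e^{ck}$$
*and $F-\inf F\ge ckLh_1^2$ throughout the first stage. Moreover, $R_1\le C(D\sqrt k+k^{3/2})$.*

*Proof.* On each good lattice put
$$F(a^i,y)=\phi(0,y)-2\eta-i\eta/N\qquad(0\le i\le N,\ y\text{ ready}),$$
and put $F=\phi$ at all other points. By (9), $|F-\phi|\le4\eta$, so Assumption 3.2 holds.

Run CDA on a good lattice. The first sum in (8) brings the chosen memory pairs to $00$ while $T\le-11/4$ and keeps them there, as in the proof of Lemma 3.3. By that lemma, $a=0$ when $T$ passes $-7/4$.

At $a=0$ all $B_\omega$ vanish, and raising one active digit cannot decrease $\sum\alpha_\omega B_\omega$. While $t\le-2$, such a move costs at least $\zeta-2^{-5m}$ or $\delta/4-2\sigma$ in the remaining terms. So $a=0$ when the clock passes $-2$. From then on $y$ is ready, by Lemma 3.3 and because no coordinate leaves $I$.

If $a'$ is adjacent to $a^i$ and is not on the path, then by (9)
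$$F(a',y)=\phi(a',y)\ge\phi(0,y)-\eta>F(a^i,y).$$
The only improving move of an active coordinate is therefore the move to $a^{i+1}$. CDA follows the whole path, and $K_1\ge2^{\lfloor M/2\rfloor}/k$.

It remains to make $F$ smooth. If each of the finitely many choices in Lemma 5.1 is resolved by a fixed ordering, $F$ is a Borel function. Every comparison made in the first stage on a good lattice either was shown above to be strict, or reduces to comparing $\phi$ at two adjacent lattice points. The difference $\phi(x+e_i)-\phi(x)$ is strictly increasing in $x_i$, so almost surely there are no ties.

Replace $F-\phi$ by its convolution with a standard mollifier of radius $\rho$. This preserves the bound $4\eta$. As $\rho\to0$, the smoothed function converges to $F$ almost everywhere, and hence at all points of almost every lattice. So for almost every $x^1$ on a good lattice, the first $\lfloor2^{\lfloor M/2\rfloor}/k\rfloor$ iterations are unchanged once $\rho$ is small. A fixed small $\rho$ thus loses arbitrarily little probability. Remark 3.4 and rescaling complete the proof. □

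## 6. Conclusion

For CDA, accuracy and running time respond very differently to perturbations. In Theorem 5.2 the condition $h_1>2\sqrt{\gamma/L}$ of [1] holds, and the limiting error is only of order $ke^{-c\sqrt k}Lh_1^2$. Yet the first stage takes $e^{ck}$ iterations, while on the skeleton of the same problem it takes at most $CR_1+e^{C\sqrt k\Lambda}$. Restarting does not help: by the union bound, any polynomial number of independent starts in $Q$ are all slow with probability tending to one.

The delay comes entirely from accepting arbitrarily small decreases. Suppose the step is also reduced after every iteration that gains at most $Lh^2$, in the spirit of [4, 5]. Then Lemma 2.2 bounds each stage with $\gamma\le Lh^2$ by $C(R+k\ln^2k)$ iterations.

Three questions remain open. We do not know whether the factor $\ln\ln k$ in the upper exponents is necessary, or whether the dependence on $j$ in Theorem 2.5 is necessary when $1/\theta$ is not an integer. Finally, our examples are built for a given $h_1$ and $Q$ and are not quadratic, and we do not know whether a well-conditioned quadratic function can make CDA superpolynomially slow from a random point.
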